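\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}
\title{Look-Ahead Semi-Synchronous Personalized Federated Learning: Optimal Staleness Dependence and UE Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized Federated Learning (PFL) trains an initial model that each user equipment (UE) adapts to its own data. Semi-synchronous PFL lets the server proceed without its stragglers, but the known guarantees, starting with that of You et al., still pay for the largest staleness. We determine the true cost. Suppose that UE $j$ uploads about once every $S_j$ rounds, with $S_1\ge\dots\ge S_n$. Reaching a squared meta-gradient norm $\epsilon$ then takes $\Theta(S^\star\alpha\rho\gamma_G\Delta/\epsilon)$ rounds, where $S^\star=\max_j\sqrt{j/n}\,S_j$. Here $\alpha$ is the adaptation rate, $\rho$ the Lipschitz constant of the Hessians, $\gamma_G$ the gradient heterogeneity and $\Delta$ the initial gap. The bounds match up to absolute constants for every profile $(S_j)$, provided that $\epsilon$ is small, $\alpha$ is at most half the inverse smoothness, and the dimension and gradient bound are large. The quantity $S^\star$ can be smaller than even the root-mean-square staleness by an unbounded factor. We attain it by having UEs work at predicted future models. It follows that an optimal fixed schedule lets the UE with the $j$-th worst channel participate with frequency proportional to $\sqrt j$.
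\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{F}{ederated} Learning (FL) fits a model to data that remain on the user equipments (UEs) where they were collected~\cite{mcmahan}. When these data differ widely, one model may serve some UEs badly. Personalized Federated Learning (PFL) based on meta-learning~\cite{finn,fallah} therefore looks for a starting point from which each UE does well after one local gradient step.

UEs also differ in speed, and a synchronous server advances at the pace of the slowest. You et al.~\cite{you} proposed the semi-synchronous algorithm PerFedS$^2$, which updates the model after any $A$ arrivals. Their main theorem bounds the meta-gradient in terms of $A$ and the largest staleness $S$. They deduce that $\mathcal O(\epsilon^{-3})$ rounds give squared gradient norm $\epsilon$, and they use the bound to schedule the UEs.

Several other works bear on this theorem. For the same objective, \cite{toghani} gave an asynchronous method with $\mathcal O(\epsilon^{-2}+S^2\epsilon^{-1})$ rounds, and \cite{fallah,moml} gave synchronous methods with $\mathcal O(\epsilon^{-3/2})$ rounds. Without personalization, \cite{dude,ringleader} removed the bias toward fast UEs by storing a gradient for every UE, and \cite{rescaled} did so by rescaling. \cite{koloskova} obtained bounds in terms of average delays when tasks are assigned at random. Finally, \cite{patel,jiang} replaced smoothness by Hessian dissimilarity in synchronous training, with a matching lower bound in \cite{patel}. These results do not identify how a profile of unequal speeds limits PFL. There are two obstacles. (1) A model that moves steadily drifts away from every stale copy at once, so the errors of all time scales add up. (2) A lower bound has to hide a hard function inside a meta-objective, although each loss has a Lipschitz Hessian and may be examined locally at length.

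In this paper, we address both obstacles and make the following contributions:
\begin{itemize}
\item We propose Look-Ahead PerFedS$^2$ (LA-PerFedS$^2$) and prove a convergence bound for every schedule (Theorem~\ref{thm:1}). The algorithm needs no staleness threshold and no advance knowledge of the schedule. Staleness enters through its weak-$\ell_2$ norm over the UEs.
\item We prove that, under every fixed schedule and every randomized protocol, the $j$-th least active UE must upload $\Omega(\sqrt{j/n}\,\alpha\rho\gamma_G\Delta/\epsilon)$ times (Theorem~\ref{thm:2}). This gives the minimax number of rounds for every profile of upload periods (Corollary~\ref{cor:2}).
\item We find the fixed schedule of least total upload time, up to an absolute factor. It depends only on the ranking of the channels (Theorem~\ref{thm:3}).
\end{itemize}

Section~\ref{sec:2} describes the algorithm and Section~\ref{sec:3} the model. Section~\ref{sec:4} contains the convergence analysis. Section~\ref{sec:5} treats the lower bound and scheduling. Section~\ref{sec:6} compares the rates and states their limits.

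\section{Look-Ahead Semi-Synchronous Learning Mechanism}\label{sec:2}

We recall the objective and PerFedS$^2$ before presenting the new algorithm.

\subsection{Review: Personalized Federated Learning}

UE $i\in\{1,\dots,n\}$ has an expected loss $f_i:\mathbb R^m\to\mathbb R$, and $f=\frac1n\sum_if_i$. For an adaptation rate $\alpha>0$, put
\[
u_i(w)=w-\alpha\nabla f_i(w),\qquad v_i(w)=\nabla f_i(u_i(w)),\qquad J_i(w)=I-\alpha\nabla^2f_i(w).
\]
The objective is $F=\frac1n\sum_iF_i$ with $F_i=f_i\circ u_i$, so that $\nabla F_i=J_iv_i$. We also use the Gauss--Newton matrix
\[
B_i(w)=J_i(w)\,\nabla^2f_i(u_i(w))\,J_i(w).
\]
Norms are Euclidean or operator norms, and $\rms_i y_i=(\frac1n\sum_iy_i^2)^{1/2}$.

\subsection{Review: PerFedS$^2$}

PerFedS$^2$ takes a step of size $\beta$ along the average of $A$ stale stochastic meta-gradients. With $L_F=4L+\alpha\rho C$ and the constants of Section~\ref{sec:4}, Theorem~1 of \cite{you} states that
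\begin{equation}\label{eq:old}
\frac1K\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2\le\frac{2\Delta}{\beta K}+4(L_F\beta+2L_F^2\beta^2S^2)(\sigma_F^2+\gamma_F^2)\sqrt A,
\end{equation}
where $\sigma_F$ and $\gamma_F$ measure the noise and heterogeneity of the meta-gradients.

A change of algorithm is needed, because \eqref{eq:old} fails under unequal participation. Take $f_{1,2}(w)=\sqrt{1+w^2}\pm6w$, exact derivatives, $A=1$, a small $\alpha$, and the repeating order $1,1,2$. Each period lowers $w$ by at least $\beta(3-\mathcal O(\alpha))$, so $|F'(w_k)|\to1$. Yet the right side of \eqref{eq:old} is small when $\beta$ is small and $K$ is large. This kind of bias is well known in asynchronous FL~\cite{mishchenko}.

\subsection{Look-Ahead PerFedS$^2$}

The server keeps a step counter $t$ and iterates $x_0=w_0,x_1,\dots,x_t$. We set $x_j=x_0$ for $j<0$. Let
\[
\mathcal H=\{1,2,4,\dots,2^{\lceil\log_2\sqrt n\rceil}\},\qquad b=\lceil|\mathcal H|^{1/2}\rceil .
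\]

\noindent\textbf{Look-ahead points}: For $h\in\mathcal H$, let $t'$ be the largest multiple of $\lceil h/b\rceil$ not exceeding $t$, and define
\begin{equation}\label{eq:look}
a_t^h=2x_{t'-h}-x_{t'-2h}.
\end{equation}
The \emph{request} at counter $t$ consists of $x_t$ and the points $a_{t+j}^h$ for $h\in\mathcal H$ and $0\le j<h$. These points use only known iterates, and at most $(b+1)|\mathcal H|=\mathcal O(\log^{3/2}(2n))$ of them are distinct. UE $i$ answers with an estimate $\hat g_i(a)$ of $\nabla F_i(a)$ at each point and one symmetric estimate $\hat B_i$ of $B_i(x_t)$.

\smallskip\noindent\textbf{Gate}: The server stores the latest answer of each UE, with the counter $t_i$ of the request it answers. The \emph{lag} of UE $i$ is $t+1-t_i\ge1$. The gate is open if every UE has answered at least once and
\begin{equation}\label{eq:gate}
\text{the $j$-th largest lag is at most }\sqrt{n/j}\qquad(j=1,\dots,n).
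\end{equation}

\noindent\textbf{Step}: Let $h_i$ be the least element of $\mathcal H$ that is at least the lag of UE $i$, and let $a_i=a_t^{h_i}$. Since $t-t_i<h_i$, the stored answer covers $a_i$. For a radius $r>0$, the server computes
\begin{equation}\label{eq:step}
g_t(s)=\frac1n\sum_i\big[\hat g_i(a_i)+\hat B_i(x_t+s-a_i)\big],\qquad
s_t\in\arg\min_{\|s\|\le r}\int_0^1\langle g_t(\theta s),s\rangle\,d\theta .
\end{equation}
This is a quadratic trust-region problem. With $G$ and $\nu$ as in Section~\ref{sec:4}, the server also records
\begin{equation}\label{eq:E}
d_t=\rms_i(\|x_t-a_i\|+r),\qquad E_t=(\alpha\rho G+142\rho br+\nu/r)\,d_t+\nu .
\end{equation}

\begin{algorithm}[t]
\caption{LA-PerFedS$^2$}\label{alg:1}
Set $t=0$ and send the request to all UEs\;
\For{$k=1,\dots,K$}{
Store the answers of the set $\mathcal A_k$ of UEs that upload in round $k$\;
\If{the gate is open}{Compute $s_t$ by \eqref{eq:step}, set $x_{t+1}=x_t+s_t$, and increase $t$ by one\;}
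Send the current request to the UEs in $\mathcal A_k$\;
}
Return $\hat w=x_{t+1}$ for the step $t$ with the least $\|g_t(s_t)\|+E_t$\;
\end{algorithm}

Algorithm~\ref{alg:1} combines several earlier ideas: stored answers~\cite{dude,ringleader}, a staleness barrier~\cite{ho}, Taylor correction of stale gradients~\cite{zheng}, and evaluation at predicted weights~\cite{hakimi}. Our addition is the pairing of the gate \eqref{eq:gate} with prediction at all dyadic scales.

\section{System Model and Problem Formulation}\label{sec:3}

\subsection{Communication Model}

A \emph{schedule} $\mathbf\Pi=(\mathcal A_1,\mathcal A_2,\dots)$ lists the UEs that upload in each round. As in \cite{you}, it is fixed in advance. We allow sets of any size, which includes $|\mathcal A_k|=A$.

In round $k$ of a \emph{protocol}, the UEs in $\mathcal A_k$ send messages to the server. The server then sends messages to any UEs. Finally, each UE makes at most $Q$ adaptive queries for sampled values, gradients and Hessians of its own loss. Round $0$ has no uploads, and the server gives its output after round $K$. Message lengths, computation and shared randomness are unrestricted.

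Let $K_0$ be the first round by which every UE has uploaded. For $k\ge K_0$, the \emph{staleness} $\tau_k^i$ is $k$ minus the round of the second-to-last upload of UE $i$ up to round $k$. If there has been only one upload, we use round $0$. Thus $\tau_k^i$ is the age of the request behind the stored answer. Sort these numbers as $\tau_k^{(1)}\ge\dots\ge\tau_k^{(n)}$ and define
\[
W=\sup_{k\ge K_0}\ \max_j\ \sqrt{j/n}\;\tau_k^{(j)} .
\]
If each UE uploads at least once every $S+1$ rounds, as in \cite{you}, then $K_0\le S+1$ and $W\le2S+1$.

A schedule is \emph{steady} with periods $S_1\ge\dots\ge S_n$ if UE $i$ first uploads by round $S_i$ and the gaps between its uploads lie in $[S_i/2,S_i]$. Then $\tau_k^i\le2S_i$, and so
\begin{equation}\label{eq:steady}
K_0\le S_1,\qquad W\le2S^\star,\qquad\text{where }S^\star=\max_j\sqrt{j/n}\,S_j .
\end{equation}

\subsection{Illustrative Example}

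Let $S_j=\lceil\sqrt{n/j}\rceil$. The largest period is about $\sqrt n$ and the root mean square is of order $\sqrt{\log n}$, while $S^\star\le2$. A fraction of order $h^{-2}$ of the UEs has period near $h$. If the model moves along a line at speed $r$, their copies are about $hr$ away from it. Each dyadic scale therefore adds about $r^2$ to the mean squared distance. Linear extrapolation makes no error on a line. Its error at scale $h$ comes from bending at that scale, and Lemma~\ref{lem:3} shows that all scales share one budget for bending.

\subsection{Problem Formulation}

Let $N_i$ be the number of uploads of UE $i$ in $K$ rounds, sorted as $N_{(1)}\le\dots\le N_{(n)}$. The relative participation frequency of \cite{you} is $\eta_i=N_i/\sum_jN_j$. Call $(\mathbf\Pi,K)$ \emph{$\epsilon$-feasible} if, in every dimension $m$, some protocol with $Q$ polynomial in $m$ returns an $\epsilon$-FOSP (Definition~\ref{def:1}) for every instance that satisfies the assumptions below. We study two problems:
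\begin{align}
K^*(\epsilon)&=\min\{K:(\mathbf\Pi,K)\text{ is $\epsilon$-feasible}\}\quad\text{for a given }\mathbf\Pi,\tag{P1}\\
T^*(\epsilon)&=\min\Big\{\sum_iT_iN_i:(\mathbf\Pi,K)\text{ is $\epsilon$-feasible}\Big\}.\tag{P2}
\end{align}
Here $T_i>0$ is the time for which one upload of UE $i$ occupies the whole band. Problem (P2) is a time-division version of the scheduling problem in \cite{you}. It charges a fixed time per upload and ignores computation.

\section{Convergence Analysis}\label{sec:4}

\subsection{Preliminaries}

\begin{defn}\label{def:1}
An output $\hat w$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) when $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$.
\end{defn}

We keep the conditions that \cite{you} places on the losses and drop its bound on the staleness. All constants are positive, $\alpha L\le1$, and $F(w_0)-\inf F\le\Delta$.

\begin{assum}\label{as:1}
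Every $\nabla f_i$ is $L$-Lipschitz and has norm at most $C$.
\end{assum}
\begin{assum}
Every $\nabla^2f_i$ is $\rho$-Lipschitz.
\end{assum}
\begin{assum}
One-sample gradients and Hessians are unbiased, with mean squared errors at most $\sigma_G^2$ and $\sigma_H^2$.
\end{assum}
\begin{assum}\label{as:4}
At every point, $\rms_i\|\nabla f_i-\nabla f\|\le\gamma_G$ and $\rms_i\|\nabla^2f_i-\nabla^2f\|\le\gamma_H$.
\end{assum}

Set $G=6\gamma_G$ if $\alpha L\le1/2$, and $G=C$ otherwise. An answer is \emph{$\nu$-accurate} if each of its vectors has error at most $\nu$ and its matrix has error at most $\nu/r$. We will use that $\|J_i\|\le2$, that $u_i$ is $2$-Lipschitz, and that $v_i$ is $2L$-Lipschitz.

\subsection{Analysis of Convergence Bound}

Three lemmas control the adapted gradients, the correction by $B_i$, and the look-ahead error. The first is a variant of an estimate in \cite{fallah2}. The third is a discrete Littlewood--Paley inequality for second differences; see \cite{stein} for the classical theory.

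\begin{lem}\label{lem:1}
For all $w$, $\rms_i\|v_i(w)\|\le G+2\|\nabla F(w)\|$.
\end{lem}
\begin{IEEEproof}
Only the case $\alpha L\le1/2$ needs proof. Let $\bar u=w-\alpha\nabla f(w)$ and $y_i=v_i(w)-\nabla f(\bar u)$. Then
\[
\|y_i\|\le\alpha L\|\nabla f_i(w)-\nabla f(w)\|+\|\nabla f_i(\bar u)-\nabla f(\bar u)\|,
\]
so $\rms_i\|y_i\|\le\frac32\gamma_G$. Moreover, $\nabla F(w)=(I-\alpha\nabla^2f(w))\nabla f(\bar u)+\frac1n\sum_iJ_i(w)y_i$. Hence $\frac12\|\nabla f(\bar u)\|\le\|\nabla F(w)\|+\frac94\gamma_G$, and the triangle inequality finishes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:2}
For all $w,a,x$, with $d=\|w-a\|$,
\[
\|\nabla F_i(w)-\nabla F_i(a)-B_i(x)(w-a)\|\le d\,\big(\alpha\rho\|v_i(w)\|+5\rho d+12\rho\|x-a\|\big).
\]
\end{lem}
\begin{IEEEproof}
Write $\nabla F_i(w)-\nabla F_i(a)=(J_i(w)-J_i(a))v_i(w)+J_i(a)(v_i(w)-v_i(a))$. The first term has norm at most $\alpha\rho d\|v_i(w)\|$. By Taylor's theorem, $v_i(w)-v_i(a)$ is within $2\rho d^2$ of $\nabla^2f_i(u_i(a))(u_i(w)-u_i(a))$, and $u_i(w)-u_i(a)$ is within $\alpha\rho d^2/2$ of $J_i(a)(w-a)$. So the second term is within $5\rho d^2$ of $B_i(a)(w-a)$. Finally, $B_i$ is Lipschitz with constant $4\alpha\rho L+8\rho\le12\rho$.
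\end{IEEEproof}

\begin{lem}\label{lem:3}
If $(x_t)_{t\in\mathbb Z}$ has finitely many nonzero increments $s_t=x_{t+1}-x_t$, then
\[
\sum_t\sum_{h\in\{1,2,4,\dots\}}h^{-2}\|x_t-2x_{t-h}+x_{t-2h}\|^2\le11\sum_t\|s_t\|^2 .
\]
\end{lem}
\begin{IEEEproof}
The second difference equals $\sum_{j=1}^h(s_{t-j}-s_{t-h-j})$. Put $y=|1-e^{\mathrm i\omega}|$. At frequency $\omega$, this filter has gain $|1-e^{\mathrm ih\omega}|^2/y\le\min\{h^2y^2,4\}/y$. By Parseval's identity, it suffices to bound $\sum_h\min\{(hy)^2,16(hy)^{-2}\}$. The terms with $hy\le2$ and those with $hy>2$ form two geometric series of ratio $1/4$, each with largest term at most $4$. The sum is at most $32/3$.
\end{IEEEproof}

\begin{thm}\label{thm:1}
Let Assumptions~\ref{as:1} to~\ref{as:4} hold, let $r\le1/(96\alpha\rho b)$, and let all answers be $\nu$-accurate. Under any schedule, the number $M$ of steps of Algorithm~\ref{alg:1} satisfies
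\begin{equation}\label{eq:M}
M\ge\big\lfloor(K-K_0)/\lceil2W\rceil\big\rfloor .
\end{equation}
Whenever $M\ge1$,
\begin{equation}\label{eq:main}
\max\Big\{\|\nabla F(\hat w)\|,\ \frac1M\sum_{t=1}^M\|\nabla F(x_t)\|\Big\}\le\frac{4\Delta}{rM}+84\alpha\rho Gr+12000\rho br^2+90\nu .
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:1}.
\end{IEEEproof}

\begin{cor}\label{cor:1}
Under Assumptions~\ref{as:1} to~\ref{as:4}, Algorithm~\ref{alg:1} finds an $\epsilon$-FOSP in
\begin{equation}\label{eq:rounds}
K=K_0+\mathcal O\Big(W\Big[1+\frac{\alpha\rho G\Delta}{\epsilon}+\frac{\sqrt{\rho b}\,\Delta}{\epsilon^{3/4}}+\frac{\alpha\rho b\Delta}{\epsilon^{1/2}}\Big]\Big)
\end{equation}
rounds, with an absolute constant. Its parameters do not depend on the schedule. For fixed problem constants, an upload uses $\tilde{\mathcal O}(\epsilon^{-1}+m)$ samples.
\end{cor}
\begin{IEEEproof}
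Take $\nu=\sqrt\epsilon/720$ and
\[
r=\min\Big\{\frac{\sqrt\epsilon}{672\alpha\rho G},\ \frac{\epsilon^{1/4}}{310\sqrt{\rho b}},\ \frac1{96\alpha\rho b}\Big\}.
\]
Once $M\ge32\Delta/(r\sqrt\epsilon)$, each term on the right of \eqref{eq:main} is at most $\sqrt\epsilon/8$. By \eqref{eq:M}, this happens within \eqref{eq:rounds} rounds.

It remains to make the answers accurate. A mean in a Euclidean space with variance $\sigma^2$ can be estimated within $e$, with failure probability $\zeta\le1/2$, from $\mathcal O((1+\sigma^2/e^2)\log(1/\zeta))$ samples by a median of means~\cite{hsu}. Use fresh samples to estimate, in turn, the inner gradient, the gradient at the resulting adapted point, and its product with $\alpha\nabla^2f_i(a)$, each within $\nu/5$. The second estimate is within $2\nu/5$ of $v_i(a)$, so $\hat g_i(a)$ has error at most $\nu$.

For the matrix, estimate one gradient and two Hessians within $e\le L$. This gives error at most $(14+9\alpha\rho)e$. A sampled Hessian has Frobenius variance at most $m\sigma_H^2$, and $\nu/r\ge0.9\alpha\rho G$, so a constant $e$ suffices.

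Choose the failure probabilities to sum to at most $\epsilon/(8C^2)$. Since $\|\nabla F\|\le2C$ everywhere, $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon/4+\epsilon/2$.
\end{IEEEproof}

\smallskip\noindent\textbf{Uploads without matrices}: Following the lazy Hessian idea of \cite{doikov}, a UE may compute its matrix once per $m$ uploads and send one column each time. The gate then stays closed until every UE has delivered a full matrix. By \eqref{eq:gate}, the counter grows by at most $\sqrt n$ between consecutive requests to a UE. The matrix in use was thus computed within distance $2m\sqrt n\,r$ of $x_t$. By Lemma~\ref{lem:2}, the proof of Theorem~\ref{thm:1} applies with $142b$ replaced by $142b+24m\sqrt n$ in \eqref{eq:E}. Uploads then consist of $\mathcal O(\log^{3/2}(2n))$ vectors. Only the start-up time and the $\epsilon^{-3/4}$ term of \eqref{eq:rounds} increase.

\section{Necessary Participation and UE Scheduling}\label{sec:5}

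We now bound the participation of each UE from below, and then solve (P1) and (P2).

\subsection{Necessary Participation}

\begin{thm}\label{thm:2}
Let $n\ge3$. There are an absolute constant $c>0$ and a threshold $\epsilon_0>0$, depending only on $n$ and the constants of Section~\ref{sec:4}, with the following property. Let $\epsilon\le\epsilon_0$, fix any $\mathbf\Pi$, $K$ and $Q$, and let $m$ exceed a threshold of order $\tilde{\mathcal O}(\epsilon^{-2}\log(2KQ))$. If a protocol returns an $\epsilon$-FOSP for every instance, then
\begin{equation}\label{eq:lower}
N_{(j)}\ge c\,\min\Big\{\gamma_G\sqrt{\frac jn},\ C\,\frac jn\Big\}\frac{\alpha\rho\Delta}{\epsilon}\qquad(j=1,\dots,n).
\end{equation}
This holds even if all queries are answered exactly.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:2}.
\end{IEEEproof}

For the rest of this section, assume that $n\ge3$, $\alpha L\le1/2$ and $C\ge\sqrt n\,\gamma_G$. The minimum in \eqref{eq:lower} is then its first entry. The symbol $\Theta$ hides only absolute constants.

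\subsection{Optimal Number of Rounds}

\begin{cor}\label{cor:2}
For every steady schedule and all sufficiently small $\epsilon$,
\[
K^*(\epsilon)=\Theta\Big(\max_j\sqrt{\frac jn}\,S_j\cdot\frac{\alpha\rho\gamma_G\Delta}{\epsilon}\Big).
\]
\end{cor}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:steady} and \eqref{eq:rounds}. Each of the UEs $1,\dots,j$ uploads at most $1+2K/S_j$ times, so $N_{(j)}\le1+2K/S_j$. Apply \eqref{eq:lower} to the maximizing $j$.
\end{IEEEproof}

\subsection{Scheduling Policy}

\begin{thm}\label{thm:3}
Number the UEs so that $T_1\ge\dots\ge T_n$. For all sufficiently small $\epsilon$,
\[
T^*(\epsilon)=\Theta\Big(\frac{\alpha\rho\gamma_G\Delta}{\epsilon}\sum_{j=1}^nT_j\sqrt{\frac jn}\Big).
\]
This order is attained by Algorithm~\ref{alg:1} when UE $j$ uploads once every $\lceil\sqrt{n/j}\rceil$ rounds, which gives $\eta_j=\Theta(\sqrt j/n^{3/2})$.
\end{thm}
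\begin{IEEEproof}
The rearrangement inequality gives $\sum_iT_iN_i\ge\sum_jT_jN_{(j)}$, so \eqref{eq:lower} yields the lower bound. Let UE $j$ upload in the rounds divisible by $\lceil\sqrt{n/j}\rceil$. This schedule is steady, with $S^\star\le2$ and $N_j\le K\sqrt{j/n}$. Corollary~\ref{cor:1} yields the upper bound.
\end{IEEEproof}

Equal participation costs order $\sum_jT_j$ in the same units. The rank rule saves a factor of order $\sqrt n$ when one channel dominates this sum.

\section{Performance Comparison}\label{sec:6}

The comparison is analytical, and we report no experiments. Table~\ref{tab:1} lists the numbers of rounds. In its fourth and fifth rows, we apply general methods to the functions $F_i$ with exact gradients. There $\delta_F$ is the Hessian dissimilarity of the $F_i$. A synchronous exchange is charged $S$ rounds.

\begin{table}[h]
\centering
\caption{Order of the number of rounds as $\epsilon\to0$, for $\alpha L\le1/2$}\label{tab:1}
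\begin{tabular}{|l|c|}
\hline
\textbf{Method}&\textbf{Rounds}\\\hline
PerFedS$^2$~\cite{you}, as stated&$\epsilon^{-3}$, or $\epsilon^{-2}$ from \eqref{eq:old} with $A,S$ fixed\\\hline
PersA-FL~\cite{toghani}&$\epsilon^{-2}+S^2\epsilon^{-1}$\\\hline
Per-FedAvg, LocalMOML~\cite{fallah,moml}&$S\epsilon^{-3/2}$\\\hline
Stored gradients~\cite{dude,ringleader}&$SL_F\Delta/\epsilon$\\\hline
Hessian similarity~\cite{patel,jiang}&$S\delta_F\Delta/\epsilon$\\\hline
LA-PerFedS$^2$, any schedule&$W\alpha\rho\gamma_G\Delta/\epsilon$\\\hline
Minimax value, steady schedules&$S^\star\alpha\rho\gamma_G\Delta/\epsilon$\\\hline
\end{tabular}
\end{table}

One can always take $\gamma_G\le C$, so $\alpha\rho\gamma_G\le L_F$. Corollary~\ref{cor:2} also shows that none of the usual summaries of staleness gives the right rate. For $S_j=\lceil\sqrt{n/j}\rceil$, the maximum overstates the cost by a factor of order $\sqrt n$, and the root mean square by one of order $\sqrt{\log n}$. For the periods $(n,1,\dots,1)$, the mean is below $2$ while $S^\star=\sqrt n$.

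The results have limits. The algorithm uses larger messages and more server computation than PerFedS$^2$. Optimality is proved only under the conditions of Section~\ref{sec:5}, and the two bounds may differ for schedules that are not steady. Theorem~\ref{thm:2} does not cover schedules drawn at random or chosen adaptively after the losses are fixed.

\section{Conclusions}

We have replaced the largest staleness in the analysis of semi-synchronous PFL by a weak-$\ell_2$ norm, using look-ahead points and a gate on the ranked lags. A lower bound on the number of uploads of each UE shows that this dependence is optimal for every steady schedule. It also shows that participation proportional to the square root of the channel rank minimizes the upload time among fixed schedules, up to an absolute factor.

\appendices
\section{Proof of Theorem 1}\label{app:1}

\noindent\textbf{Number of steps.}
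Let $k_t=K_0+t\lceil2W\rceil$. We show by induction that the counter is at least $t$ after round $k_t$. This is clear for $t=0$. Suppose it holds up to $t$, and that the counter still equals $t$ when the gate is tested in round $k_{t+1}$.

A UE of staleness $\tau$ has answered a request sent no earlier than round $k_{t+1-q}$, where $q=\lceil\tau/\lceil2W\rceil\rceil\ge1$. Its lag is therefore at most $q$; this is trivial if $q>t$. For the $j$-th largest staleness, $q\le\lceil\frac12\sqrt{n/j}\rceil\le\sqrt{n/j}$. The gate is open, which proves \eqref{eq:M}.

\smallskip\noindent\textbf{Distances.}
Fix a step $t$. A UE with $h_i=h$ has lag above $h/2$. By \eqref{eq:gate}, the fraction of such UEs is at most $4/h^2$. Hence $\rms_ih_i\le2|\mathcal H|^{1/2}\le2b$.

In \eqref{eq:look} we have $t-t'\le h/b$. Since steps have length at most $r$,
\begin{equation}\label{eq:point}
\|x_t-a_i\|\le3h_ir,\qquad\|x_{t_i}-a_i\|\le4h_ir,\qquad d_t\le8br .
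\end{equation}
Also, $a_t^h$ is within $3rh/b$ of $2x_{t-h}-x_{t-2h}$. Extend the iterates by $x_t=x_M$ for $t>M$. Minkowski's inequality and Lemma~\ref{lem:3} give
\begin{equation}\label{eq:avg}
\Big(\frac1M\sum_{t=0}^{M-1}d_t^2\Big)^{1/2}\le r+2\Big(\frac1M\sum_{t=0}^{M-1}\sum_{h\in\mathcal H}\frac{\|x_t-a_t^h\|^2}{h^2}\Big)^{1/2}\le r+2(\sqrt{11}+3)r\le14r .
\end{equation}
Unlike \eqref{eq:point}, this bound does not grow with $n$.

\smallskip\noindent\textbf{Model error.}
Let $e_t$ be the largest value of $\|g_t(\theta s_t)-\nabla F(x_t+\theta s_t)\|$ over $\theta\in[0,1]$. For $w=x_t+\theta s_t$, we have
\[
\|w-a_i\|\le\|x_t-a_i\|+r\le4h_ir,\qquad\|v_i(w)\|\le\|v_i(x_{t+1})\|+2Lr .
\]
By Lemma~\ref{lem:2}, \eqref{eq:point} and $\nu$-accuracy, the $i$-th summand in \eqref{eq:step} differs from $\nabla F_i(w)$ by at most
\[
\nu+(\|x_t-a_i\|+r)\big(\alpha\rho\|v_i(x_{t+1})\|+71\rho h_ir+\nu/r\big).
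\]
Average over $i$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:1}. Since $2\alpha\rho d_t\le16\alpha\rho br\le1/6$,
\[
e_t\le E_t+\tfrac16\|\nabla F(x_{t+1})\| .
\]
Put $q_t=\|g_t(s_t)\|$. Then $\|\nabla F(x_{t+1})\|\le q_t+e_t$, and consequently
\begin{equation}\label{eq:cert}
\|\nabla F(x_{t+1})\|\le\tfrac65(q_t+E_t),\qquad e_t\le\tfrac15q_t+\tfrac65E_t .
\end{equation}

\noindent\textbf{Descent.}
Let $B=\frac1n\sum_i\hat B_i$. The optimality conditions for the trust-region problem~\cite{more} provide $\lambda\ge0$ with
\[
g_t(s_t)=-\lambda s_t,\qquad B+\lambda I\succeq0,\qquad\lambda(\|s_t\|-r)=0 .
\]
The minimum in \eqref{eq:step} thus equals $-\frac12s_t^\top(B+\lambda I)s_t-\frac\lambda2\|s_t\|^2\le-rq_t/2$. With \eqref{eq:cert},
\[
F(x_{t+1})-F(x_t)\le-\tfrac r2q_t+re_t\le-\tfrac{3r}{10}q_t+\tfrac{6r}5E_t .
\]
Summing over $t$ yields
\[
\frac1M\sum_{t=0}^{M-1}\frac65(q_t+E_t)\le\frac{4\Delta}{rM}+\frac6M\sum_{t=0}^{M-1}E_t .
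\]
By \eqref{eq:cert} and the output rule, the left side bounds both quantities on the left of \eqref{eq:main}. By \eqref{eq:E} and \eqref{eq:avg}, the average of $E_t$ is at most $14\alpha\rho Gr+1988\rho br^2+15\nu$. This proves \eqref{eq:main}.\hfill$\blacksquare$

\section{Proof of Theorem 2}\label{app:2}

We borrow zero chains, random rotations and a bounded retraction from \cite{carmon}, and the division of a chain among machines from \cite{arjevani,patel}. The hiding argument is in the style of \cite{woodworth}. We arrange the chain as a tree, so that it splits into bounded pieces at dyadic scales. As in Whitney's extension method, these pieces can then be placed in a partial derivative of a function with Lipschitz Hessian.

Auxiliary symbols are local to this appendix. The symbol $\mathcal O$ hides absolute constants, and we take $w_0=0$. It suffices to prove \eqref{eq:lower} for an index $k\le n/3$. Larger indices follow from $k=\lfloor n/3\rfloor\ge n/5$ at the cost of a factor $5$. Put $p=k/n$.

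\subsection*{Step 1: A function on a tree}

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\[
\chi(t)=\int_0^t\big(1-\psi(|y|-1)\big)\,dy,\qquad\Phi(t)=6+3\chi(t/3).
\]
The function $\chi$ is odd, bounded by $2$, concave on $[0,\infty)$, equal to $t$ on $[-1,1]$, and constant on $[2,\infty)$. Thus $0\le\Phi\le12$, $\Phi'\ge0$, and $\Phi'=1$ on $[-3,3]$.

Take a complete binary tree with leaves at level $0$ and root at level $H$. Define
\[
\Lambda_\ell=(1+\ell/4)^2,\qquad s_\ell=2^\ell/\Lambda_\ell,\qquad\mu_{-1}=0,\qquad\mu_\ell=2\mu_{\ell-1}+12s_\ell .
\]
Then $s_0=1$, $1.28\le s_{\ell+1}/s_\ell\le2$, and $\mu_\ell\le60\cdot2^\ell$.

A node $v$ of level $\ell$ carries a variable $x_v$. Put $\xi_v=x_v/s_\ell$ and $q_v=\psi(\xi_v-2)$. For a leaf, let $g_v=1$ and $P_v=\Phi(\xi_v)$. For a node with left child $v'$ and right child $v''$, let
\begin{align*}
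g_v&=1-(1-q_{v''})(1-\psi(\xi_v-1)),\\
P_v&=s_\ell g_v\Phi(\xi_v)+2\mu_{\ell-1}q_v+(1-q_v)(P_{v'}+q_{v'}P_{v''}).
\end{align*}
By induction, $0\le P_v\le\mu_\ell$, and $P_v$ is nondecreasing in every variable. Monotonicity in $x_v$ uses $P_{v'}+q_{v'}P_{v''}\le2\mu_{\ell-1}$. Write $P=P_{\rm root}$.

We claim that
\begin{equation}\label{eq:active}
\xi_v<3\ \Longrightarrow\ \text{some $u$ in the subtree of $v$ has $\xi_u<3$ and }\partial P_v/\partial x_u\ge\Phi'(\xi_u).
\end{equation}
If $v$ is a leaf, or $\xi_v\ge2$, or $\xi_{v''}\ge3$, then $g_v=1$ and $u=v$ works. Otherwise $q_v=0$ and $\xi_{v''}<3$. If $\xi_{v'}<3$, apply induction to $v'$. If not, then $q_{v'}=1$, and we apply induction to $v''$. In each case, the omitted terms of the derivative are nonnegative.

Unrolling the recursion gives $P=\sum_\ell R_\ell$, where
\[
R_\ell=\sum_{v\text{ of level }\ell}\omega_v\big(s_\ell g_v\Phi(\xi_v)+2\mu_{\ell-1}q_v\big),
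\]
with $\omega_{\rm root}=1$, $\omega_{v'}=\omega_v(1-q_v)$ and $\omega_{v''}=\omega_v(1-q_v)q_{v'}$. The function $R_\ell$ involves only levels $\ell-1$ and above. Let $|D^j\varphi|_1$ be the sum of the absolute values of the entries of the tensor $D^j\varphi$, which dominates its operator norm. Then
\begin{equation}\label{eq:R}
|D^jR_\ell|_1=\mathcal O(2^\ell s_\ell^{-j})\qquad(0\le j\le3).
\end{equation}

To see this, fix $\ell$ and a point, and put $[\varphi]=\sum_{j\le3}s_\ell^j|D^j\varphi|_1/j!$. This quantity is subadditive, and it is submultiplicative by the Leibniz rule. For $v$ of level $l\ge\ell-1$, the values $[q_v]$ and $[1-q_v]$ exceed $q_v$ and $1-q_v$ by $\mathcal O(s_\ell/s_l)$. Since $(1-q_{v'})+q_{v'}(1-q_{v''})\le1$, children of level $l\ge\ell$ satisfy
\[
[\omega_{v'}(1-q_{v'})]+[\omega_{v''}(1-q_{v''})]\le[\omega_v(1-q_v)]\,\big(1+\mathcal O(s_\ell/s_l)\big).
\]
The product of these factors over $l\ge\ell$ is bounded, because $s_l$ grows geometrically. Hence the sum of $[\omega_v]$ over level $\ell$ is $\mathcal O(1)$. The factor multiplying $\omega_v$ in $R_\ell$ has $[\,\cdot\,]=\mathcal O(2^\ell)$, which proves \eqref{eq:R}. The same proof applies if the summands of $R_\ell$ have constant weights in $[0,4]$.

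\subsection*{Step 2: Rotation and confinement}

Let $z=(z_0,\dots,z_H)$, where each block has dimension at least $m_0>2^H$. In block $\ell$, choose orthonormal vectors $U_v$, one for each node of level $\ell$. For a large absolute constant $c_1\ge6$, put $\theta_\ell=c_12^\ell$ and
\[
\varrho_\ell(z_\ell)=\theta_\ell\,\chi\Big(\frac{\|z_\ell\|}{\theta_\ell}\Big)\frac{z_\ell}{\|z_\ell\|},\qquad x_v=\langle U_v,\varrho_\ell(z_\ell)\rangle .
\]
The map $\varrho_\ell$ is the identity on the ball of radius $\theta_\ell$ and is bounded by $2\theta_\ell$. Its derivatives of order $j=1,2,3$ are $\mathcal O(\theta_\ell^{1-j})$. We now regard $P$ and $R_\ell$ as functions of $z$. With $\langle y\rangle_l=(\theta_l^2+\|y\|^2)^{1/2}$ and $\beta_\ell=c_1\Lambda_\ell/6\ge1$, define
\[
V(z)=-P+\sum_\ell\beta_\ell\langle z_\ell\rangle_\ell .
\]
Then
\begin{equation}\label{eq:V}
V(z)-V(0)\ge\|z\|-\mathcal O(2^H),\qquad\|\nabla V(z)\|\ge\tfrac13\ \text{ if }\xi_{\rm root}<3 .
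\end{equation}
The first bound follows from $0\le P\le60\cdot2^H$ and $\sum_\ell\theta_\ell=\mathcal O(2^H)$. For the second, take $u$ from \eqref{eq:active} at the root, and let $\ell$ be its level.

If $\|z_\ell\|\le\theta_\ell$, the derivative of $V$ along $U_u$ is at most $-\Phi'(\xi_u)+\zeta\xi_u/6$, where $\zeta=\theta_\ell/\langle z_\ell\rangle_\ell\in[2^{-1/2},1]$. This is at most $-1/2$ when $|\xi_u|\le3$, and at most $-2^{-3/2}$ when $\xi_u<-3$.

If $\|z_\ell\|>\theta_\ell$, differentiate along $z_\ell/\|z_\ell\|$. By concavity of $\chi$, the derivative of $\varrho_\ell$ is $\zeta'\varrho_\ell/\|z_\ell\|$ for some $\zeta'\in[0,1]$. Each $\partial P/\partial x_v$ is nonnegative and vanishes when $\xi_v\ge6$. By \eqref{eq:R}, the derivative of $P$ is at most
\[
\frac{6s_\ell}{\theta_\ell}\sum_{l\le\ell+1}\mathcal O(\Lambda_l)=\mathcal O(\Lambda_\ell/c_1).
\]
The derivative of $\beta_\ell\langle z_\ell\rangle_\ell$ is at least $c_1\Lambda_\ell/9$. For large $c_1$, the difference is at least $1$. This proves \eqref{eq:V}.

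For a cut level $1\le h\le H$, telescoping gives $V=\sum_{l<h}V_l+\bar V$, where
\[
V_l=-R_l+\sum_{\ell\le l}\beta_\ell\big(\langle z_\ell\rangle_l-\langle z_\ell\rangle_{l+1}\big),\qquad
\bar V=-\sum_{l\ge h}R_l+\sum_\ell\beta_\ell\langle z_\ell\rangle_{\max(\ell,h)} .
\]
The derivatives of $\langle\cdot\rangle_l$ of order $j=1,2,3$ are $\mathcal O(\theta_l^{1-j})$, and $|\langle\cdot\rangle_l-\langle\cdot\rangle_{l+1}|\le\theta_l$. The retraction acts block by block, so the chain rule and \eqref{eq:R} give
\begin{equation}\label{eq:pieces}
\|D^jV_l\|\le c_2\Lambda_l^32^{l(1-j)}\quad(0\le j\le3),\qquad\|D^j\bar V\|=\mathcal O(H^72^{h(1-j)})\quad(1\le j\le3),
\end{equation}
with $c_2$ absolute.

\subsection*{Step 3: The losses}

Add one scalar coordinate, so that $w=(z,y)$, and let $\mathbf e$ be its unit vector. Put $\phi(y)=3\sqrt{1+y^2}$ and $\bar\phi(y)=3\sqrt{4^h+y^2}$. Define
\[
f_0(w)=\bar V(z)+\bar\phi(y),\qquad
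\Psi(w)=\sum_{l<h}2^l\chi(2^{-l}y)\big(V_l(z)-c_2\Lambda_l^32^l\big)+\int_0^y(\phi-\bar\phi).
\]

Let $I_+$ consist of $k$ UEs with the fewest uploads, and let $I_-$ consist of $k$ other UEs. Set $\sigma_i=\pm1$ on $I_\pm$ and $\sigma_i=0$ elsewhere. Number the leaves $o_1,o_2,\dots$ from left to right. Each even leaf is \emph{owned} by the UEs in $I_-$. The leaf $o_{2j-1}$ is owned by a set $O_j\subseteq I_+$ with $|O_j|\ge k/2$, to be chosen in Step~5.

Define $\Psi_i$ like $\Psi$, but with weights on the summands of $R_0$. A leaf has weight $2k/(\text{number of its owners})$ if UE $i$ owns it, and weight $0$ otherwise. The weights lie in $[0,4]$, and the average of $\Psi_i$ over $I_+\cup I_-$ is $\Psi$. By \eqref{eq:pieces}, the $l$-th summand of $\Psi_i$ has $j$-th derivative $\mathcal O(\Lambda_l^32^{l(2-j)})$. The integral has first derivative $\mathcal O(2^h)$, and its second and third derivatives are $\mathcal O(1)$. Therefore
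\begin{equation}\label{eq:Psi}
\|D\Psi_i\|=\mathcal O(H^72^h),\qquad\|D^2\Psi_i\|=\mathcal O(H^7),\qquad\|D^3\Psi_i\|\le c_3,
\end{equation}
where $c_3$ is absolute because $\sum_l\Lambda_l^32^{-l}$ converges.

We next fix the units. Let $\Gamma=\frac13\min\{C,\gamma_G/\sqrt p\}$, and let $\kappa=\alpha\rho p\Gamma$ in the original units. Put $\varsigma=8\sqrt\epsilon$ and $\lambda=c_3\varsigma/\kappa$. Replacing each loss by $f_i(\lambda w)/(\varsigma\lambda)$ and $\alpha$ by $\alpha\varsigma/\lambda$ rescales $F$ in the same way. In the new units:
\begin{itemize}
\item the target for $\mathbb E\|\nabla F\|^2$ is $1/64$, and the allowed gap is $\Delta'=\kappa\Delta/(64c_3\epsilon)$;
\item $\alpha$, $L$ and $\gamma_H$ do not depend on $\epsilon$;
\item $C$, $\gamma_G$, $\Gamma$ and $Y:=\alpha\Gamma$ are proportional to $\epsilon^{-1/2}$, and $\rho=c_3/(pY)$.
\end{itemize}
Let $H$ be the largest integer with $c_42^H\le\Delta'$, where $c_4$ is a large absolute constant. Let $h=\lfloor\frac34\log_2Y\rfloor$. For small $\epsilon$, we have $1\le h\le H$. The losses are
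\[
f_i(w)=\sigma_i\Gamma y+e_i(w),\qquad e_i=f_0-\frac{\sigma_i\Psi_i}{2pY},
\]
and sampling is noiseless.

\subsection*{Step 4: The assumptions and the meta-objective}

Below, $\tilde{\mathcal O}$ and $o(1)$ refer to $\epsilon\to0$. They are uniform in the point, the dimension, the owners and the vectors $U_v$. By \eqref{eq:pieces} and \eqref{eq:Psi},
\begin{equation}\label{eq:small}
\|\nabla f_0\|=\tilde{\mathcal O}(1),\qquad\|\nabla e_i-\nabla f_0\|=\tilde{\mathcal O}(Y^{-1/4}),\qquad\|\nabla^2f_0\|+\|\nabla^2e_i\|=\tilde{\mathcal O}(Y^{-3/4}).
\end{equation}
For small $\epsilon$, it follows that $\|\nabla f_i\|\le2\Gamma\le C$. A variance is at most the second moment about any point, so
\[
\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\frac1n\sum_i\|\nabla f_i-\nabla f_0\|^2\le8p\Gamma^2\le\gamma_G^2 .
\]
The Hessians are $o(1)$, which meets the bounds $L$ and $\gamma_H$. Moreover, $\|D^3f_i\|\le c_3/(2pY)+\tilde{\mathcal O}(Y^{-3/2})\le\rho$. Assumptions~\ref{as:1} to~\ref{as:4} therefore hold.

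We have $u_i(w)=w-\sigma_iY\mathbf e-\alpha\nabla e_i(w)$. By \eqref{eq:small},
\begin{align*}
\nabla F_i(w)&=(I-\alpha\nabla^2e_i(w))\big(\sigma_i\Gamma\mathbf e+\nabla e_i(u_i(w))\big)\\
&=\sigma_i\Gamma\mathbf e-\sigma_iY\nabla\partial_ye_i(w)+\nabla f_0(w-\sigma_iY\mathbf e)+o(1).
\end{align*}
Average over $i$ and use $\sum_i\sigma_i=0$. For small $\epsilon$, this gives $\|\nabla F-\nabla\tilde F\|\le1/12$ everywhere, where
\[
\tilde F(w)=\partial_y\Psi(w)+\frac1n\sum_if_0(w-\sigma_iY\mathbf e).
\]
The function $\tilde F$ is even in $y$. For $|y|\le1$, it equals $V(z)$ plus a function of $y$. For $y\ge0$,
\[
\partial_y\tilde F=\sum_{l<h}2^{-l}\chi''(2^{-l}y)\big(V_l-c_2\Lambda_l^32^l\big)+\phi'(y)-2p\bar\phi'(y)+p\big(\bar\phi'(y-Y)+\bar\phi'(y+Y)\big).
\]
Each term of the sum is a product of two nonpositive factors. The last term is nonnegative because $\bar\phi'$ is odd and increasing. Since $0\le\bar\phi'(y)\le\phi'(y)$ and $p\le1/3$, we obtain $\partial_y\tilde F\ge y/\sqrt{1+y^2}$.

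Together with \eqref{eq:V}, this has two consequences. First, $\tilde F(w)-\tilde F(0)\ge\|w\|-\mathcal O(2^H)$. As $F-\tilde F$ is $\frac1{12}$-Lipschitz, $F(0)-\inf F\le c_42^H\le\Delta'$ for a large enough $c_4$. Second, treating $|y|\le1$ and $|y|>1$ separately,
\begin{equation}\label{eq:big}
\|\nabla F(w)\|\ge\tfrac14\qquad\text{whenever }\xi_{\rm root}<3 .
\end{equation}

\subsection*{Step 5: What the schedule can reveal}

Order the nodes by $\prec$ in post-order: left subtree, right subtree, parent. The root is last. For a leaf $o$, let $f_i^o$ be $f_i$ with $x_v$ replaced by $0$ for all $v\succeq o$. It depends only on the vectors $U_v$ with $v\prec o$.

\emph{Locality.} Suppose that UE $i$ does not own $o$, and that $|x_v|<1$ at $w$ for all $v\succeq o$. Then $f_i=f_i^o$ near $w$.

Indeed, $q_v=\psi(\xi_v-1)=0$ for these $v$, so $x_v$ can enter only through $\omega_vg_v\Phi(\xi_v)$. If $v$ is internal, its predecessor is its right child $v''\succeq o$, and hence $g_v=0$. If $v\succ o$ is a leaf, its predecessor is a left child $u\succeq o$ whose sibling's subtree contains $v$. Then $\omega_v$ has the factor $q_u=0$. If $v=o$, the term is absent from $f_i$. This proves locality.

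\emph{Choice of owners.} Suppose that $4N_{(k)}+2\le2^H$. Put $t_0=0$. Let $t_j$ be the first round such that more than $k/2$ members of $I_+$ upload in $(t_{j-1},t_j]$. If there is no such round up to $K$, put $t_j=K+1$ and stop. The UEs in $I_+$ make at most $kN_{(k)}$ uploads, so the last index is at most $2N_{(k)}+1\le2^{H-1}$.

Let $O_j$ consist of the members of $I_+$ with no upload in the open interval $(t_{j-1},t_j)$. Then $|O_j|\ge k/2$. For the remaining odd leaves, let $O_j=I_+$. We call the rounds in $[t_{j-1},t_j)$ \emph{stage} $j$.

\emph{An ideal run.} Draw the orthonormal systems uniformly and independently. Run the protocol with modified answers. During stage $j$, answer the queries of UE $i$ from $f_i^o$, where the \emph{barrier} $o$ is $o_{2j}$ if $i\in O_j$ and $o_{2j-1}$ otherwise. No UE owns its barrier, and barriers never move backward.

Fix the random seed of the protocol. By induction over the rounds, the following two statements hold during stage $j$:
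\begin{itemize}
\item the state of the server depends only on the $U_v$ with $v\prec o_{2j-1}$;
\item the state of each UE depends only on the $U_v$ that precede its barrier.
\end{itemize}
An upload in round $t_{j-1}$ reflects only earlier stages, whose barriers precede $o_{2j-1}$. Every later upload in stage $j$ comes from a UE outside $O_j$. This gives the first statement. The second follows because a UE sees only the messages of the server and its truncated loss.

Consider a query and a node $v$ at or after the current barrier. Given the vectors before the barrier, the query is fixed and $U_v$ is uniform on the unit sphere of a subspace of dimension at least $m_0-2^H$. A uniform unit vector $U\in\mathbb R^d$ satisfies $\Pr(|U_1|\ge t)\le2e^{-dt^2/2}$~\cite{ball}. Since $\|\varrho_\ell\|\le2\theta_H$,
\[
\Pr(|x_v|\ge1)\le2\exp\big(-(m_0-2^H)/(8\theta_H^2)\big).
\]
The same bound applies to the root coordinate of the output. There are at most $n(K+1)Q+1$ points and $2^{H+1}$ nodes. For a suitable $m_0=\mathcal O(4^H\log(2^HnKQ))$, none of these events occurs with probability at least $1/2$. The total dimension is then $\tilde{\mathcal O}(\epsilon^{-2}\log(2KQ))$.

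When none of these events occurs, locality and induction over the queries show that the true run equals the ideal run. Its output has $\xi_{\rm root}<3$. By \eqref{eq:big}, $\mathbb E\|\nabla F(\hat w)\|^2\ge1/32>1/64$. Hence the protocol fails for some fixed choice of the vectors $U_v$.

A successful protocol therefore requires $4N_{(k)}+2>2^H>\Delta'/(2c_4)$. In the original units, $\kappa=\frac13\alpha\rho\min\{pC,\sqrt p\,\gamma_G\}$. For small $\epsilon$, this is \eqref{eq:lower}.\hfill$\blacksquare$

\begin{thebibliography}{99}\footnotesize
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{finn} C. Finn, P. Abbeel, and S. Levine, ``Model-agnostic meta-learning for fast adaptation of deep networks,'' in \emph{ICML}, 2017.
\bibitem{fallah} A. Fallah, A. Mokhtari, and A. Ozdaglar, ``Personalized federated learning: A meta-learning approach,'' arXiv:2002.07948, 2020.
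\bibitem{you} C. You, D. Feng, K. Guo, H. H. Yang, C. Feng, and T. Q. S. Quek, ``Semi-synchronous personalized federated learning over mobile edge networks,'' arXiv:2209.13115, 2022.
\bibitem{toghani} M. T. Toghani, S. Lee, and C. A. Uribe, ``PersA-FL: Personalized asynchronous federated learning,'' arXiv:2210.01176, 2022.
\bibitem{moml} B. Wang, Z. Yuan, Y. Ying, and T. Yang, ``Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{dude} X. Wang, Y. Sun, H.-T. Wai, and J. Zhang, ``Dual-delayed asynchronous SGD for arbitrarily heterogeneous data,'' arXiv:2405.16966, 2024.
\bibitem{ringleader} A. Maranjyan and P. Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860, 2025.
\bibitem{rescaled} A. Mahran, A. Maranjyan, and P. Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434, 2026.
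\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' arXiv:2206.08307, 2022.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{jiang} X. Jiang, A. Rodomanov, and S. U. Stich, ``Federated optimization with doubly regularized drift correction,'' in \emph{ICML}, 2024.
\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' arXiv:2206.07638, 2022.
\bibitem{ho} Q. Ho et al., ``More effective distributed ML via a stale synchronous parallel parameter server,'' in \emph{NIPS}, 2013.
\bibitem{zheng} S. Zheng et al., ``Asynchronous stochastic gradient descent with delay compensation,'' in \emph{ICML}, 2017.
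\bibitem{hakimi} I. Hakimi, S. Barkai, M. Gabel, and A. Schuster, ``Taming momentum in a distributed asynchronous environment,'' arXiv:1907.11612, 2019.
\bibitem{fallah2} A. Fallah, A. Mokhtari, and A. Ozdaglar, ``On the convergence theory of gradient-based model-agnostic meta-learning algorithms,'' arXiv:1908.10400, 2019.
\bibitem{stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{hsu} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{doikov} N. Doikov, E. M. Chayti, and M. Jaggi, ``Second-order optimization with lazy Hessians,'' in \emph{ICML}, 2023.
\bibitem{more} J. J. Mor\'e and D. C. Sorensen, ``Computing a trust region step,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~4, 1983.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
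\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NIPS}, 2015.
\bibitem{woodworth} B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in \emph{NeurIPS}, 2018.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
\end{thebibliography}
\end{document}
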